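# Short Proofs for Variance and k–Medians over Sliding Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give short proofs of the sliding-window theorems of Babcock, Datar, Motwani and O'Callaghan. For integers of absolute value at most $R$, a deterministic algorithm maintains the variance of the last $N$ values with relative error $\epsilon$, using $O(\frac1\epsilon\log NR)$ words and amortized constant time. Its analysis rests on one identity for a quadratic. For points of a metric space whose nonzero distances lie between $1$ and $\mathrm{poly}(N)$, a randomized algorithm maintains a constant-factor k–median solution using $O(k\log^4N)$ words and $O(k\log^4 N)$ time per point. The medians need not belong to the window, and each query succeeds with high probability on any stream fixed in advance. The algorithm restarts Meyerson's facility location procedure whenever it exhausts a budget, and the analysis needs one expectation and Markov's inequality.

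## 1. INTRODUCTION

A data stream algorithm reads its input once and keeps only a small summary. In the *sliding window* model [9], the summary must describe just the $N$ latest elements. The difficulty is that elements leave the window long after the algorithm has forgotten them.

Babcock, Datar, Motwani and O'Callaghan [2] studied two statistics in this model. For variance they obtained relative error $\epsilon$ with $O(\frac1{\epsilon^2}\log N)$ memory, on polynomially bounded values. For k–median they obtained a $2^{O(1/\tau)}$-approximation, for any $\tau<1/2$, with $O(\frac{k}{\tau^4}N^{2\tau}\log^2N)$ memory and amortized $\tilde O(k)$ update time, provided $k^{1/\tau}\log N<N^\tau$. Both algorithms merge buckets of consecutive elements. Much of the analysis concerns the bucket that has partly expired, and for k–median this requires counters that survive repeated reclustering.

In this paper we prove both theorems without merging any summaries. For variance, we track the single number
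$$\text{size}\times(1+\text{variance}).$$
If this number nearly agrees on two suffixes of the stream, then one suffix can stand in for the other at all later times.

For k–median, we run Meyerson's online facility location procedure [13] at a range of facility prices. Each execution is restarted when its total payment reaches a fixed multiple of its price, and only its last two runs are stored. The budget bounds both the memory and the error of the summary, whatever the random choices. It remains only to show that, at the right price, two runs probably reach back across the window.

Under the bounded-range assumptions of Section 1.2, the resulting bounds are at least as good as those of [2], and the proviso on $k$ disappears. Our contribution is the simplicity of the proofs; improvements on the bounds of [2] were already known.

### 1.1 Related Work

Zhang and Guan [15] first reached $O(\frac1\epsilon\log N)$ memory for variance, by refining the rules for merging buckets. Their update time is constant in the worst case, whereas ours, like that of [2], is amortized. We prune checkpoints as in the smooth histograms of Braverman and Ostrovsky [6], and batch the pruning as in [2]. Braverman et al. [4, Appendix A.3] extend smooth histograms to matrices under the positive semidefinite order, and variance can be recovered from their structure applied to the rows $(1,x_i)$. Our potential is a regularized Gram determinant of those rows. Determinant potentials are familiar from online row sampling [8]; here one replaces both the matrix comparison and the counting of eigenvalues.

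Braverman, Lang, Levin and Monemizadeh [5] gave the first constant-factor k–median algorithm in $\mathrm{poly}(k,\log N)$ space. Epasto et al. [10], for Euclidean inputs, and Woodruff, Zhong and Zhou [14] obtain $(1+\epsilon)$-coresets by more elaborate sampling arguments.

The closest work, and the simplest earlier proof we know, is that of Borassi, Epasto, Lattanzi, Vassilvitskii and Zadimoghaddam [3], which also treats other powers of the distance. We take from it the plan of keeping two consecutive blocks per guess and attaching approximate window counts to Meyerson's facilities. In [3], each block carries its own amplified family of Meyerson sketches over a second range of guesses. To decide whether a block ends, an offline k–median algorithm is run on the sketch after every arrival. The proof therefore needs a guarantee for these sketches, a cost estimator, and a lemma for composing sketches, and the update time includes the offline computation.

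Our block is a single execution of Meyerson's procedure, ended by its own payments. This removes the inner guesses, the estimator and the composition lemma, and gives the $\tilde O(k)$ update time of [2] directly. Stopping Meyerson's procedure when it becomes expensive is an idea of Charikar, O'Callaghan and Panigrahy [7] for streams without expiry. Lemma 3 is a form of the ring argument of [13, 7], and Lemma 5 is the standard reclustering argument of Guha et al. [11]. We prove both.

### 1.2 Model and Summary of Results

The stream is $x_1,x_2,\ldots$, in order of arrival. At time $t$ the *window* $W$ consists of the times $\max(1,t-N+1),\ldots,t$. These times and their elements are called *active*. We assume $N\ge2$, take logarithms to base 2, and let $\tilde O$ hide powers of $\log N$. Memory is counted in words, and arithmetic on words takes unit time.

**PROBLEM 1 (Variance).** *The elements are integers in $[-R,R]$, where $R\ge1$, and a word has $O(\log NR)$ bits. At every time, estimate $\mathrm{VAR}=\sum_{i\in W}(x_i-\mu)^2$, where $\mu$ is the mean of the active elements.*

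Theorem 1 solves this problem with $O(\frac1\epsilon\log NR)$ words. This is the bound printed in Theorem 1 of [2], although the proof given there yields $1/\epsilon^2$ in place of $1/\epsilon$.

**PROBLEM 2 (k–median).** *The elements are points of a metric space $(M,\ell)$. Nonzero distances between them lie in $[1,\Delta]$, for a known $\Delta\le N^{O(1)}$. On request, return a set $C$ of $k$ points of $M$ that approximately minimizes*
$$\mathrm{cost}(C)=\sum_{i\in W}\ell(x_i,C),\qquad\text{where }\ \ell(x,C)=\min_{c\in C}\ell(x,c).$$
*The minimum is denoted by $\mathrm{OPT}$.*

Here a word holds a point or a number, and evaluating a distance or tossing a biased coin takes unit time. The stream is fixed independently of the coins.

These conventions match [2]. That paper also allows medians anywhere in $M$, separates updates from queries, and uses a randomized subroutine that succeeds with high probability. It states upper bounds on values and distances. Its space bounds count the doublings of a cost, and so also need nonzero costs to be bounded below; we have made this normalization explicit.

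Theorem 3 gives a constant-factor solution to Problem 2. Corollary 1 deduces the final theorem of [2] for all $k$ and $\tau$. It also recovers the query time of their intermediate bicriteria theorem when $k\le N^\tau$, a condition implicit in their reduction of $N^\tau$ points to $O(k)$ medians.

## 2. VARIANCE OVER SLIDING WINDOWS

For a nonempty finite set $I$ of times, define
$$V(I)=\min_{c\in\mathbb R}\sum_{i\in I}(x_i-c)^2,\qquad \Phi(I)=|I|\,\bigl(1+V(I)\bigr).$$
The minimum is attained at the mean, so $V(W)=\mathrm{VAR}$. Neither $V$ nor $\Phi$ decreases when $I$ grows, and $1\le\Phi(I)\le N+N^2R^2$ whenever $|I|\le N$. We write $V[s,t]$ and $\Phi[s,t]$ when $I=\{s,\ldots,t\}$.

**Data Structure:** We keep a sorted list of active times, called *checkpoints*. Checkpoint $s$ stores the three numbers $s$, $\sum_{i<s}x_i$ and $\sum_{i<s}x_i^2$, and we also keep the current totals. All are stored modulo a fixed integer just above $2NR^2$. Subtraction then recovers exactly the size, sum and sum of squares of $x_s,\ldots,x_t$. Thus $V[s,t]$ and $\Phi[s,t]$ are available in constant time.

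Let $\eta=\epsilon/3$ and $L=2\lceil\log_{1+\eta}(N+N^2R^2)\rceil+2$.

> **Algorithm 1 (Insert $x_t$).**
> 1. Append the checkpoint $t$. Remove the checkpoint $t-N$ if it is present.
> 2. On every $L$-th arrival, *prune*: as long as some three consecutive checkpoints $s<s'<s''$ satisfy $\Phi[s,t]\le(1+\eta)\Phi[s'',t]$, remove $s'$.
> 3. Report $V[s,t]$, where $s$ is the oldest checkpoint.

The next lemma shows that the test in Step 2 is safe, whatever arrives later.

**LEMMA 1.** *Let $B\subseteq A$ be nonempty finite sets of times with $\Phi(A)\le(1+\eta)\Phi(B)$. For every finite set $E$ of times disjoint from $A$,*
$$1+V(A\cup E)\le(1+\eta)\bigl(1+V(B\cup E)\bigr).$$

PROOF. Let $c$ be the mean of the elements indexed by $B\cup E$, and put
$$Q(I)=1+\sum_{i\in I}(x_i-c)^2,\qquad S(I)=\sum_{i\in I}(x_i-c).$$
Since $1+V(I)=Q(I)-S(I)^2/|I|$, we have
$$\frac{\Phi(I)}{Q(I)}=|I|-\frac{S(I)^2}{Q(I)}=\min_{z\in\mathbb R}\Bigl(z^2+\sum_{i\in I}\bigl(1-z(x_i-c)\bigr)^2\Bigr).$$
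The second equality holds because the expression being minimized is $|I|-2zS(I)+z^2Q(I)$.

The right side cannot decrease when $I$ grows. Hence $Q(A)/Q(B)\le\Phi(A)/\Phi(B)\le1+\eta$. Adding $\sum_{i\in E}(x_i-c)^2$ to both $Q(A)$ and $Q(B)$ preserves this bound on their ratio. Therefore
$$1+V(A\cup E)\le Q(A\cup E)\le(1+\eta)Q(B\cup E)=(1+\eta)\bigl(1+V(B\cup E)\bigr).\qquad\square$$

For an active time $u$, let $s(u)$ be the earliest checkpoint that is at least $u$. It exists because pruning never removes the newest checkpoint.

**INVARIANT 1.** *For every active $u$, $\ 1+V[u,t]\le(1+\eta)\bigl(1+V[s(u),t]\bigr)$.*

**LEMMA 2.** *Algorithm 1 maintains Invariant 1 and never holds more than $2L$ checkpoints.*

PROOF. When $u$ arrives, $s(u)=u$. While $u$ is active, only pruning can change $s(u)$. If it has never changed, the invariant is trivial. Otherwise, suppose it last changed at time $t'$, through the removal of $s'$ from a triple $s<s'<s''$. Then $s<u\le s'$ and $s(u)=s''$, so
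$$\Phi[u,t']\le\Phi[s,t']\le(1+\eta)\Phi[s(u),t'].$$
Lemma 1, with $E=\{t'+1,\ldots,t\}$, gives the invariant.

Just after pruning, $\Phi$ falls by a factor greater than $1+\eta$ over every two steps along the list. Since $1\le\Phi\le N+N^2R^2$, at most $L$ checkpoints remain. At most $L$ more are added before the next pruning. □

**THEOREM 1.** *For $0<\epsilon<1$ and integer inputs in $[-R,R]$, Algorithm 1 reports at every time a value $V'$ with $(1-\epsilon)\mathrm{VAR}\le V'\le\mathrm{VAR}$. It uses $O(\frac1\epsilon\log NR)$ words and amortized $O(1)$ time per element.*

PROOF. Monotonicity gives $0\le V'\le\mathrm{VAR}$, which settles the case $\mathrm{VAR}=0$. Otherwise two active elements differ by at least 1, so $\mathrm{VAR}\ge1/2$. Invariant 1 for the oldest active time then gives
$$\mathrm{VAR}-V'\le\eta(1+V')\le\eta(1+\mathrm{VAR})\le3\eta\,\mathrm{VAR}=\epsilon\,\mathrm{VAR}.$$

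The memory bound follows from Lemma 2. To prune, push the checkpoints onto a stack from oldest to newest. After each push, remove the middle of the top three for as long as they pass the test. This takes $O(L)$ time once every $L$ arrivals. The other steps take constant time. □

## 3. CLUSTERING OVER SLIDING WINDOWS

We first assign the active points cheaply to $O(k\log N)$ facilities, and then reduce these to $k$ medians. Throughout, $0<\delta\le1/2$ is the permitted failure probability and
$$K=k(\lceil\log N\rceil+1).$$

### 3.1 A Bicriteria Solution

**Meyerson's Procedure:** The procedure has a *price* $f$ and starts with no facilities. When a point $x$ arrives, let $d$ be its distance to the nearest facility, with $d=\infty$ if there is none. With probability $\min(1,d/f)$, the procedure opens a facility at $x$, assigns $x$ to it, and pays $f$. Otherwise it assigns $x$ to the nearest facility and pays $d$. Assignments are never changed. The total paid is the *bill*.

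**Data Structure:** A *run* is an execution of the procedure that is stopped as soon as its bill reaches $8Kf$. A *copy* with price $f$ handles the stream by consecutive runs and stores the latest two. We keep $\lceil\log(1/\delta)\rceil$ independent copies for each price
$$f=1,2,4,\ldots,2^{\lceil\log 6N\Delta\rceil}.$$

> **Algorithm 2 (Insert $x_t$).** In every copy:
> 1. If there is no run yet, or the latest run has stopped, start a new run with no facilities and bill 0. Discard all runs but the latest two.
> 2. Give $x_t$ to the latest run. Stop that run if its bill is now at least $8Kf$.

**INVARIANT 2.** *Every run has at most $8K$ facilities. The distances from its points to their assigned facilities sum to at most $8Kf$, and to $0$ if $f=1$.*

Indeed, no step pays more than $f$, so the bill stays below $(8K+1)f$. Each facility accounts for $f$ of the bill, and the first point always opens one. If $f=1$, every point at positive distance from the facilities opens a new one.

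**Selection:** A copy *covers* the window if every active point belongs to one of its two stored runs. To test this, each run records its length, capped at $N$. At a query we select a covering copy of least price. If none exists, the query fails.

In the next two lemmas the query time $t$ is fixed, and $\mathrm{OPT}$ refers to its window.

**LEMMA 3.** *Let $u$ be active. If Meyerson's procedure with price $f$ is executed on $x_u,\ldots,x_t$ without being stopped, its expected bill is at most $2Kf+12\,\mathrm{OPT}$.*

PROOF. Given the earlier coins, a point that opens a facility with probability $p$ pays at most $2pf$ in expectation: it pays $f$ if $p=1$, and $pf+(1-p)pf$ in expectation otherwise. So the expected bill is at most $2f$ times the expected number of openings.

Let $C^*$ be optimal for the window. For each active $i$, let $\rho_i$ be the least of the numbers $\mathrm{OPT}/2^j$, $0\le j\le\lceil\log N\rceil$, that is at least $\ell(x_i,C^*)$. Then $\rho_i\le2\ell(x_i,C^*)+\mathrm{OPT}/N$, so $\sum_{i\in W}\rho_i\le3\,\mathrm{OPT}$.

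Group the active points into at most $K$ *cells*, according to their nearest median in $C^*$ and their value $\rho_i$. Every point in the cell of $x_i$ lies within $2\rho_i$ of $x_i$.

At most $K$ openings are the first in their cell. If the cell of $x_i$ already has a facility when $x_i$ arrives, then $x_i$ opens one with probability at most $2\rho_i/f$. The expected number of openings is therefore at most $K+6\,\mathrm{OPT}/f$. □

**LEMMA 4.** *A copy with price $f\ge6\,\mathrm{OPT}/K$ covers the window with probability at least $1/2$.*

PROOF. If the copy does not cover the window, some active point belongs to a discarded run. The following run started inside the window and has stopped. In particular, the *first* run to start inside the window has stopped by time $t$.

Condition on that first run starting at time $u$. This event depends only on coins tossed before time $u$. Until it stops, the run is thus a fresh execution on $x_u,\ldots,x_t$. By Lemma 3, the unstopped execution has expected bill at most $4Kf$. By Markov's inequality, its bill reaches $8Kf$ with probability at most $1/2$. This holds for every active $u$. □

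**THEOREM 2.** *In Problem 2, at any fixed time, the following holds with probability at least $1-\delta$. A covering copy exists, and the selected copy assigns the active points to at most $16K$ facilities with total distance $D\le192\,\mathrm{OPT}$.*

PROOF. Let $f^*$ be the least power of two that is at least $\max(1,6\,\mathrm{OPT}/K)$. It is one of our prices, since $\mathrm{OPT}\le N\Delta$. By Lemma 4 and independence, some copy of price $f^*$ covers the window with probability at least $1-\delta$. In that event the selected price $f$ is at most $f^*$.

Apply Invariant 2 to the two selected runs. They have at most $16K$ facilities. If $f=1$, then $D=0$. Otherwise $f^*\ge2$, so $f^*<12\,\mathrm{OPT}/K$ and $D\le16Kf\le192\,\mathrm{OPT}$. □

### 3.2 Reducing to k Medians

We use two standard tools, a window counter and an offline approximation algorithm. The proof in [2] also uses one of each.

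**FACT 1** (Datar, Gionis, Indyk and Motwani [9]). *There is a deterministic counter for a stream of bits that uses $O(\log N)$ words and $O(\log N)$ time per bit. At every time it reports an integer in $[a,2a]$, where $a$ is the number of ones among the last $N$ bits.*

To obtain this form, multiply their estimate with relative error $1/3$ by $3/2$ and round down.

**FACT 2** (Offline k–median). *Let $n\le N$ points of $M$ be given, with positive integer weights at most $2N$ and nonzero distances in $[1,\Delta]$. One can deterministically find at most $k$ medians whose weighted cost is at most $\alpha$ times that of any $k$ points of $M$, where $\alpha$ is an absolute constant. Local search does so in $O(n)$ words and time polynomial in $n$ and $\log N$ [1]. The algorithm of Mettu and Plaxton does so in $O(n^2\log N)$ time [12].*

These algorithms compete with medians chosen among the given points. Moving each median to its nearest given point at most doubles a cost, and this factor is included in $\alpha$.

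**Weights:** Each stored facility has a counter from Fact 1, created when the facility opens. At each arrival, the counter receives a 1 if the new point is assigned to that facility, and a 0 otherwise. Its output $w(y)$ is thus between one and two times the number of active points assigned to the facility $y$.

**Estimation:** At a query, apply Fact 2 to the facilities of positive weight in the selected copy. Return the resulting set $\widehat C$, padded arbitrarily if it has fewer than $k$ points.

**LEMMA 5.** *If the selected copy assigns the active points with total distance $D$, then $\mathrm{cost}(\widehat C)\le D+2\alpha(\mathrm{OPT}+D)$.*

PROOF. Let $y_i$ be the facility to which $x_i$ is assigned, and write $\mathrm{cost}_w(C)=\sum_yw(y)\,\ell(y,C)$. For every $C$,
$$\sum_{i\in W}\ell(y_i,C)\le\mathrm{cost}_w(C)\le2\sum_{i\in W}\ell(y_i,C).$$
By the triangle inequality, $\sum_{i\in W}\ell(y_i,C)$ differs from $\mathrm{cost}(C)$ by at most $D$. With $C^*$ optimal for the window, we get
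$$\mathrm{cost}(\widehat C)\le D+\mathrm{cost}_w(\widehat C)\le D+\alpha\,\mathrm{cost}_w(C^*)\le D+2\alpha(\mathrm{OPT}+D).\qquad\square$$

**THEOREM 3.** *In Problem 2, at any fixed time, the algorithm returns $k$ medians of cost at most $(192+386\alpha)\mathrm{OPT}$ with probability at least $1-\delta$. Its memory and its worst-case time per point are both $O(k\log^3N\log\frac1\delta)$. A query can be answered in $\mathrm{poly}(k,\log N,\log\frac1\delta)$ time within this memory.*

PROOF. The approximation follows from Theorem 2 and Lemma 5.

There are $O(\log N\log\frac1\delta)$ copies. Each stores at most $16K=O(k\log N)$ facilities, and each facility has a counter of $O(\log N)$ words. An arrival costs at most one distance evaluation and one counter update per facility. A query scans the copies and runs local search on at most $16K$ weighted points. □

Taking $\delta=N^{-c}$, for any constant $c\ge1$, recovers the clustering bounds of [2].

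**COROLLARY 1.** *In Problem 2, for every $k$ and every $0<\tau<1/2$, the algorithm gives a $2^{O(1/\tau)}$-approximation with $k$ medians, with high probability at each query. It uses $O(\frac{k}{\tau^4}N^{2\tau}\log^2N)$ memory and $\tilde O(k)$ time per point. If $k\le N^\tau$, queries can be answered in $\tilde O(kN^{2\tau})$ time within the same memory bound.*

PROOF. The ratio in Theorem 3 is an absolute constant. Since $\log N\le N^\tau/\tau$, the memory is
$$O(k\log^4N)=O\bigl(k\tau^{-2}N^{2\tau}\log^2N\bigr).$$
For the last assertion, use the algorithm of Mettu and Plaxton at queries. Its time, and hence its workspace, is $O(k^2\log^3N)$. When $k\le N^\tau$, this is $O(k\tau^{-1}N^{2\tau}\log^2N)$. □

## 4. CONCLUSIONS AND OPEN PROBLEMS

Each theorem of [2] follows from one rule for discarding information. For variance, a checkpoint is discarded when its neighbors have nearly equal values of $\Phi$. For k–median, a run is discarded when the run after it has spent its budget.

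We have not tried to optimize the clustering bounds. The four logarithms in the memory come from the prices, the independent copies, the cells and the counters, and it would be interesting to share this work across prices without complicating the proof. Our argument also uses the independence of the stream from the coins. We do not know whether an equally short argument handles streams that react to the reported medians.
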